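# A Variation Bound on the Canonical Gradient Controls the Second Order Remainder

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficiency proofs for targeted minimum loss-based estimators (TMLE) rest on two conditions that are checked separately. The canonical gradient should have a bounded variation norm, and the remainder in the first order expansion of the target parameter should be of second order. We ask whether the first condition implies the second.

We consider models in which a conditional log-density ranges over a linear space of cadlag functions of finite variation norm, which includes the nonparametric case. Suppose the canonical gradient has bounded variation norm on each variation norm ball. If the target parameter has $m$ bounded derivatives in the variation norm, we prove that its remainder is bounded by the power $m/(m+1)$ of the loss-based dissimilarity. This exponent is optimal for every $m\ge2$. In particular, the remainder condition of the TMLE holds automatically for all smooth parameters.

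If only the pathwise derivative exists, the remainder condition can be dispensed with: a single maximum likelihood estimator is then efficient for all parameters at once. Finally, the bound cannot be weakened to finiteness. We construct an infinitely smooth parameter whose canonical gradient is a step function at every distribution, but which has no $\sqrt n$-consistent estimator.

## 1 Introduction

Van der Laan (2015), referred to below as vdL, showed that nuisance parameters of finite variation norm can be estimated faster than $n^{-1/4}$ in any dimension, and derived a general efficiency theorem for the TMLE. His Key Smoothness Assumption also asks that the canonical gradient $D^*(P)$ have finite variation norm. This part of the assumption is used only for empirical process terms. The remainder
$$R_2(P,P_0)=\Psi(P)-\Psi(P_0)+P_0D^*(P)$$
is the subject of a separate hypothesis, conditions (18) and (23) of vdL. Appendix F of that article supports the hypothesis by experience with examples.

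Later work also treats the remainder as something to be assumed or calculated for each parameter. This includes the efficiency theorems for untargeted estimators of van der Laan, Benkeser and Cai (2019) and of Qiu, Luedtke and Carone (2021, Condition A4), the latter building on Shen (1997). We show that the variation norm of the gradient, when bounded over the model, does most of this work by itself.

The closest precedent we know for our main result is a theorem of Krein (1947) and Lax (1954): a symmetric linear operator that is bounded in a norm stronger than the Hilbert norm is also bounded in the Hilbert norm. It covers quadratic functionals, whose gradient is linear. Theorem 1 below is a nonlinear counterpart, in which the gradient is only assumed to be bounded. Nonlinear interpolation theorems such as that of Kappeler et al. (2014) require bounds on balls of both norms, whereas we make assumptions only on balls of the strong norm.

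### 1.1 Organization of the article

Section 2 defines the model and the assumptions. Section 3 proves the bound on the remainder and shows that it is optimal. Section 4 constructs an MLE that is efficient without any remainder condition, and Section 5 treats the TMLE. Section 6 shows that finiteness of the variation norm does not suffice. Section 7 considers treatment effects, and Section 8 is a discussion. Elementary properties of the model are proved in the appendix.

### 1.2 General idea

A gradient of bounded variation makes the target parameter Lipschitz in the norm dual to the variation norm, which is much weaker than the $L^2$-norm. Differentiability in the variation norm gives a Taylor expansion, but in a norm that is much stronger than the $L^2$-norm, and in which estimators need not converge. Neither fact alone gives a second order bound in $L^2$.

To combine them, we project the estimation error onto variation norm balls of decreasing radius. Successive projections are close in the dual norm, and these distances, weighted by the radii, sum to at most a multiple of the *squared* $L^2$-error. Following the remainder along the projections gives the bound.

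## 2 Formulation of the problem, and definitions

**Variation norm:** Let $\mathcal V$ be the space of cadlag functions on $[0,1]^d$ with finite sectional variation norm $\|\cdot\|_v$, as defined in vdL. These are the functions $g(x)=\sigma([0,x])$ for finite signed measures $\sigma$, and $\|g\|_v$ is the total variation of $\sigma$ (Aistleitner and Dick, 2015). In particular, $\|g\|_\infty\le\|g\|_v$.

**The model:** We observe $n$ independent copies of $O=(W,Y)\in[0,1]^d$. Both components may be vectors, and $W$ may be absent. Fix a probability measure $\mu$ for $Y$, and a linear subspace $\mathcal H\subset\mathcal V$ that contains all elements of $\mathcal V$ depending on $w$ only. Write $\mathcal H_M$ and $\mathcal V_M$ for the closed balls of radius $M$. For $f\in\mathcal H$, let
$$q_f(y\mid w)=\frac{e^{f(w,y)}}{\int e^{f(w,y')}d\mu(y')},\qquad L(f)=-\log q_f .$$
The model $\mathcal M$ consists of the distributions $P_{\nu,f}$ under which $W$ has an arbitrary distribution $\nu$ and $Y$ has conditional density $q_f$. The choice $\mathcal H=\mathcal V$ is the nonparametric model. Smaller spaces give, for example, additive logistic regression.

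The true distribution is $P_0=P_{\nu_0,f_0}$. The empirical distributions of $O$ and $W$ are $P_n$ and $\nu_n$. The loss-based dissimilarity is $d_0(f,f_0)=P_0\{L(f)-L(f_0)\}$.

**Scores and information:** Let $E_fa=\int a\,q_f\,d\mu$ and $S_fa=a-E_fa$, and put
$$I_{\nu,f}(a,b)=P_{\nu,f}(S_fa\,S_fb),\qquad \|b\|_{\nu,f}^2=I_{\nu,f}(b,b).$$
We drop $\nu$ from the notation when it is fixed. Note that $\|b\|_f\le\|b\|_v$.

**Target parameter:** We assume throughout that $\Psi:\mathcal M\to\mathbb R$ is pathwise differentiable, in the following sense. For each $P=P_{\nu,f}$, each bounded $\eta(w)$ with $\nu\eta=0$, and each $b\in\mathcal H$,
$$\frac d{d\epsilon}\Psi((1+\epsilon\eta)\nu,f+\epsilon b)\Big|_{\epsilon=0}=P\{D^*(P)(\eta+S_fb)\},\tag{1}$$
where $D^*(P)$ lies in the closure of these scores. Also, $s\mapsto\Psi((1-s)\nu+s\nu',f)$ is continuous on $[0,1]$. The latter follows from the usual definition of pathwise differentiability, since the path $(1-\epsilon^4)\nu+\epsilon^4\nu'$ has score zero. By (1), the derivative with respect to $f$ is
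$$\Psi'(\nu,f)b=I_{\nu,f}(D^*(\nu,f),b).\tag{2}$$

**Assumption (B):** The gradient $D^*(\nu,f)$ has a version in $\mathcal H$, and for every $M$,
$$\sup_\nu\sup_{f\in\mathcal H_M}\|D^*(\nu,f)\|_v<\infty .$$

This is the bound $M_{D^*,v}<\infty$ of vdL for the submodels with $f\in\mathcal H_M$. Membership in $\mathcal H$ says that the least favorable submodel $f+\epsilon D^*$ stays in the model. It is automatic when $\mathcal H=\mathcal V$.

**Assumption (S$_m$), for an integer $m\ge2$:** The functions $s\mapsto\Psi'(\nu,f+sa)b$ are $m-1$ times differentiable. For every $M$, the derivative of order $m-1$ at $s=0$ is bounded uniformly over all $\nu$, $f\in\mathcal H_M$ and $a,b\in\mathcal H_1$.

This holds if $\Psi$ has an $m$-th Fréchet derivative in the variation norm that is bounded on balls, uniformly in $\nu$. Because the norm is strong, the requirement is weak. Even the value of the density at a point is infinitely differentiable in this norm.

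**Lemma 1** *Fix $M$. There is a constant $C$ such that the following hold for all $\nu$, $f,f'\in\mathcal H_M$ and $a,b\in\mathcal V$, with $h=f'-f$ and $P=P_{\nu,f}$.*

*(a) $\|ab\|_v\le\|a\|_v\|b\|_v$, $\ \|L(f)\|_v\le C$, and $\|E_fa\|_v\le C\|a\|_v$.*

*(b) $q_{f'}\le Cq_f$, $\ \|b\|_{f'}\le C\|b\|_f$, and*
$$C^{-1}\|h\|_f^2\le P\{L(f')-L(f)\}\le C\|h\|_f^2,$$
$$\|L(f')-L(f)\|_P\le C\|h\|_f,\qquad\|S_{f'}a-S_fa\|_P\le C\|a\|_\infty\|h\|_f .$$

*(c) $|I_{f'}(a,b)-I_f(a,b)|\le C\|a\|_\infty\|h\|_f\|b\|_f$, and $|PS_{f'}a+I_f(a,h)|\le C\|a\|_\infty\|h\|_f^2$.*

The proof is in Appendix A. Constants $C$ may change from line to line.

## 3 The remainder is automatically of nearly second order

### 3.1 Projections onto variation norm balls

Fix $\nu$ and $f$. Write $\langle a,b\rangle=I_f(a,b)$ and $\|\cdot\|=\|\cdot\|_f$, and define the dual seminorm
$$\|k\|_*=\sup_{a\in\mathcal H_1}\langle a,k\rangle\le\|k\| .$$

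**Lemma 2** *Let $h\in\mathcal H$ have $\rho=\|h\|\in(0,1]$. Let $t\in(0,1]$ and $r_i=2^{-i}t$. There are $h_i\in\mathcal H_{r_i}$, $i\ge0$, such that*
$$\|h_i\|\le\min(2\rho,r_i),\qquad\sum_{i\ge0}r_i\|h-h_i\|_*\le3\rho^2 .$$

**Proof:** We work in the Hilbert space obtained by completing $\mathcal H$ modulo elements of seminorm zero. Let $\pi_i$ be the projection of $h$ onto the closure of $\mathcal H_{r_i}$, and let $z_i=h-\pi_i$. This closed convex set contains $0$, so $\|\pi_i\|\le\rho$. The characterization of a projection gives $\langle z_i,\pi_i\rangle=r_i\|z_i\|_*$, while $\langle z_i,\pi_{i+1}\rangle\le r_{i+1}\|z_i\|_*$. Hence
$$\|z_{i+1}\|^2\ge\|z_i\|^2+2\langle z_i,\pi_i-\pi_{i+1}\rangle\ge\|z_i\|^2+r_i\|z_i\|_* .$$
Since $\|z_i\|\le\rho$ for every $i$, summation yields $\sum_ir_i\|z_i\|_*\le\rho^2$. Now choose $h_i\in\mathcal H_{r_i}$ with $\|h_i-\pi_i\|\le\rho^2$, and use $\sum_ir_i\le2$. □

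Decompositions of this kind come from real interpolation (Bergh and Löfström, 1976). Tadmor, Nezzar and Vese (2004) use a similar telescoping of energies for images.

### 3.2 The bound on the remainder

**Theorem 1** *Assume (B) and (S$_m$). For every $M$ there is a constant $C$ such that, for all $\nu$ and all $f,f_0\in\mathcal H_M$, the distributions $P=P_{\nu,f}$ and $P_0=P_{\nu,f_0}$ satisfy*
$$|R_2(P,P_0)|\le C\,d_0(f,f_0)^{m/(m+1)}.$$
*Suppose instead of (S$_m$) that $f\mapsto D^*(\nu,f)$ is Lipschitz in the variation norm on each ball, uniformly in $\nu$. Then the bound holds with exponent $1$.*

**Proof:** We use the notation of Section 3.1 and write $D_u=D^*(\nu,f+u)$. For $u\in\mathcal H$, define
$$R(u)=\Psi(\nu,f+u)-\Psi(\nu,f)-P_{\nu,f+u}D_0 .$$
Let $h=f_0-f$ and $\rho=\|h\|$. Then $R(h)=-R_2(P,P_0)$. By Lemma 1(b), it suffices to show that $|R(h)|\le C\rho^{2m/(m+1)}$.

By (2), $R'(u)k=I_{f+u}(D_u-D_0,k)$. Thus $R(0)=0$ and $R'(0)=0$. By (B) and Lemma 1(c),
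$$|R'(u)k|\le C\{\|k\|_*+\|u\|\,\|k\|\}\qquad\text{if }f+u\in\mathcal H_{M+1}.\tag{3}$$
This gives $|R(h)|\le C(\rho+\rho^2)$. Since $\rho\le2M$, the cases $\rho=0$ and $\rho>1$ are settled. Assume from now on that $0<\rho\le1$, and let $t\in(0,1]$.

*Step 1: improving (3) when $u$ has small variation norm.* Suppose that a function $g$ on $[0,t]$ satisfies $g(0)=0$ and $|g^{(m-1)}|\le K$. Then
$$|g(r)|\le C_m\frac rt\Big\{\sup_{[0,t]}|g|+Kt^{m-1}\Big\},\qquad0\le r\le t.\tag{4}$$
Indeed, the Taylor polynomial $p$ of degree $m-2$ at zero satisfies $|g(s)-p(s)|\le Ks^{m-1}$ and $p(0)=0$. Markov's inequality for polynomials gives $\sup|p'|\le C_mt^{-1}\sup|p|$, and (4) follows.

Let $\|u\|_v\le r\le t$ with $r>0$, and apply (4) to $g(s)=R'(su/r)k$. By (3),
$$\sup|g|\le C\{\|k\|_*+(t/r)\|u\|\,\|k\|\}.$$
Moreover, $|g^{(m-1)}|\le C\|k\|_v$. For the term involving $\Psi$ this is (S$_m$). The derivatives of the other term, $I_{f+su/r}(D_0,k)$, are averages of conditional cumulants of the bounded functions $D_0$, $k$ and $u/r$, and are linear in $k$. Therefore
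$$|R'(u)k|\le C\Big\{\frac rt\|k\|_*+\|u\|\,\|k\|+rt^{m-2}\|k\|_v\Big\}.\tag{5}$$

*Step 2: following the projections.* Take the $h_i$ from Lemma 2, and put $\lambda_i=\|h-h_i\|_*$ and $\rho_i=\min(2\rho,r_i)$. The segment from $f+h_0$ to $f+h$ lies in $\mathcal H_{M+1}$. Since $t\lambda_0\le3\rho^2$, (3) gives
$$|R(h)-R(h_0)|\le C(\lambda_0+\rho^2)\le C\rho^2/t .$$
On the segment from $h_{i+1}$ to $h_i$ we have $\|u\|_v\le r_i$ and $\|u\|\le\rho_i$. The increment $k=h_i-h_{i+1}$ satisfies
$$\|k\|_*\le\lambda_i+\lambda_{i+1},\qquad\|k\|\le2\rho_i,\qquad\|k\|_v\le2r_i .$$
Hence, by (5),
$$|R(h_i)-R(h_{i+1})|\le C\Big\{\frac{r_i}t(\lambda_i+\lambda_{i+1})+\rho_i^2+r_i^2t^{m-2}\Big\}.$$
By (3), $R(h_i)\to0$. Also, $\sum_i\rho_i^2\le C\rho^2\log(e/\rho)$. Summing over $i$ with Lemma 2, we obtain
$$|R(h)|\le C\{\rho^2/t+\rho^2\log(e/\rho)+t^m\}.$$
The choice $t=\rho^{2/(m+1)}$ proves the first statement.

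In the Lipschitz case, $\|D_u-D_0\|_v\le C\|u\|_v$, so the right side of (3) can be multiplied by $\|u\|_v$. Use this in place of (5), with $t=1$. The $i$-th increment is then at most $Cr_i(\lambda_i+\lambda_{i+1}+\rho^2)$, and these sum to at most $C\rho^2$. □

The only property of the variation norm used here is that it dominates the supremum norm. Theorem 1 therefore holds for any norm with this property, such as a Hölder norm.

### 3.3 The exponent cannot be improved

Here and in Section 6 we use the *univariate model*: $W$ is absent, $\mu$ is Lebesgue measure on $[0,1]$, and $\mathcal H=\mathcal V$. For $k$ a power of two, let $e_k$ be the square wave that equals $1,-1,1,\ldots$ on consecutive intervals of length $1/(2k)$. Under $\mu$ these are independent random signs. We have
$$\|e_k\|_v\le4k,\qquad\Big|\int g\,e_k\,d\mu\Big|\le\|g\|_v/k.\tag{6}$$
The second inequality holds because $|\int_z^1e_k\,d\mu|\le1/k$ for all $z$. It remains true if $e_k$ is restricted to an interval made of full periods.

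By Lemma 1(a), every partial derivative of $(s,s')\mapsto q_{f+sa+s'b}$ at the origin has variation norm bounded uniformly over $f\in\mathcal V_M$ and $a,b\in\mathcal V_1$. Thus (S$_m$) holds whenever $\Psi$, as a function of the density, has bounded derivatives up to order $m$ in the variation norm. Lemma 1(a) and the logarithmic series also show that $\|q-1\|_v\le1/2$ implies $\log q\in\mathcal V_1$.

**Theorem 2** *Let $m\ge2$, and let $\omega$ be a positive function with $\omega(x)\to0$ as $x\to0$. In the univariate model, with $f_0=0$, there are a parameter satisfying (B) and (S$_m$) and functions $f_j\in\mathcal V_1$ such that $\delta_j=d_0(f_j,f_0)\to0$ and*
$$\frac{R_2(P_{f_j},P_0)}{\omega(\delta_j)\,\delta_j^{m/(m+1)}}\to\infty .$$

**Proof:** For increasing powers of two $k_j>1$, put
$$\beta_j=k_j^{-(m+1)/(m-1)},\qquad\gamma_j=j^{-2}\beta_j/k_j=j^{-2}(k_j\beta_j)^m=j^{-2}\beta_j^{2m/(m+1)},$$
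and define
$$\Psi(P)=Pe_1+\sum_j\gamma_j\{1-\cos(\pi Pe_{k_j}/\beta_j)\}.$$
By (6), the gradient of the $j$-th term has variation norm at most $C\gamma_jk_j/\beta_j=Cj^{-2}$, so (B) holds. Since $k_j\beta_j\le1$, the derivative of order $l\le m$ of this term is at most $C\gamma_j(k_j\beta_j)^{-l}\le Cj^{-2}$, so (S$_m$) holds.

Let $f_j=\log(1+\beta_je_{k_j})$, which lies in $\mathcal V_1$ if $k_1$ is large. Then $D^*(P_{f_j})=e_1$, and so
$$R_2(P_{f_j},P_0)=2\gamma_j,\qquad\delta_j=-\tfrac12\log(1-\beta_j^2)\sim\beta_j^2/2 .$$
It remains to let $k_j$ grow so fast that $j^3\omega(\delta_j)\le1$. □

## 4 An MLE that is efficient without a remainder condition

### 4.1 The estimator

For each positive integer $M$, let $f_{n,M}$ be a function of $P_n$ that minimizes $P_nL(f)$ over $\mathcal H_M$ up to an error $n^{-2}$. Let $M_n$ be the smallest $M\le n$ for which
$$P_nL(f_{n,M})-P_nL(f_{n,M+1})\le1/\log n,$$
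and let $M_n=n$ if there is none. Put $f_n=f_{n,M_n+1}$. This fit does not involve the target parameter.

### 4.2 Efficiency of the plug-in estimator

**Theorem 3** *For every pathwise differentiable $\Psi$ satisfying (B), and every $P_0\in\mathcal M$,*
$$\Psi(\nu_n,f_n)-\Psi(P_0)=(P_n-P_0)D^*(P_0)+o_P(n^{-1/2}).$$

We do not assume that $D^*(P)$ is continuous in $P$. Step 2 of the proof is a perturbation argument in the manner of Shen (1997) and Nickl (2007). Step 3 adapts the principle that a Lipschitz map with a Gateaux derivative is Hadamard differentiable (see Shapiro, 1990).

**Proof:** The class $\mathcal V_1$ is Donsker, being contained in the closed symmetric convex hull of the indicators of orthants. By the extended continuous mapping theorem (van der Vaart and Wellner, 1996, Theorem 1.11.1), it suffices to prove the expansion for nonrandom $P_n$ such that $\sqrt n(P_n-P_0)\to\mathbb G$ uniformly on $\mathcal V_1$. Here $\mathbb G$ is a bounded linear functional on $\mathcal V$ with $\mathbb G1=0$ that is $L^2(P_0)$-continuous on $\mathcal V_1$. In particular,
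$$(P_n-P_0)g_n=o(n^{-1/2})\quad\text{if }\|g_n\|_v=O(1)\text{ and }\|g_n\|_{P_0}\to0.\tag{7}$$
We write $E_0$, $S_0$, $I_0$ and $\|\cdot\|$ for the objects at $P_0$.

*Step 1: consistency.* The function $r(M)=\inf_{\mathcal H_M}d_0(\cdot,f_0)$ is convex and nonincreasing, and it vanishes for large $M$. It is therefore strictly decreasing until it reaches zero. Let $M_0$ be the first positive integer with $r(M_0)=0$. By Lemma 1(a), $P_nL(f)\to P_0L(f)$ uniformly on each ball. Hence $M_n=M_0$ for large $n$.

Choose $f_n'\in\mathcal H_{M_0}$ with $\|f_n'-f_0\|\le1/n$, and let $\rho_n=\|f_n-f_0\|$. By Lemma 1(b) and the definition of $f_n$,
$$C^{-1}\rho_n^2\le(P_0-P_n)\{L(f_n)-L(f_n')\}+O(n^{-2}).$$
This shows first that $\rho_n\to0$. Lemma 1(b) and (7) then give $\rho_n^2=o(n^{-1/2})$.

*Step 2: score equations.* For $a\in\mathcal H_1$, let $k=f_n'+a-f_n$. The point $f_n+k/n$ lies in $\mathcal H_{M_0+1}$, and $s\mapsto P_nL(f_n+sk)$ has a uniformly bounded second derivative. Comparing the risks at $s=0$ and $s=1/n$ gives $P_nS_{f_n}k\le C/n$.

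The function $S_{f_n}(f_n'-f_n)$ satisfies the conditions of (7), and its $P_0$-mean is $o(n^{-1/2})$ by Lemma 1(c). Using both $a$ and $-a$, we conclude that $P_nS_{f_n}a=o(n^{-1/2})$ uniformly over $\mathcal H_1$. On the other hand, (7) and Lemma 1 give, uniformly over $\mathcal H_1$,
$$P_nS_{f_n}a=(P_n-P_0)S_0a-I_0(a,f_n-f_0)+o(n^{-1/2}).$$
Thus
$$\sup_{a\in\mathcal H_1}\big|\sqrt n\,I_0(a,f_n-f_0)-\mathbb G(S_0a)\big|\to0.\tag{8}$$

*Step 3: comparison with one fixed path.* Fix $\varepsilon>0$. Constants $C$ in this step do not depend on $\varepsilon$. Continuity of $\mathbb G$ yields a number $K_\varepsilon$ with
$$|\mathbb Gg|\le\varepsilon\|g\|_v+K_\varepsilon\|g\|_{P_0}.$$
Extend $\mathbb G$ from the diagonal of $\mathcal V\times L^2(P_0)$ by the Hahn–Banach theorem. This produces $\sigma\in L^2(P_0)$ with $|\mathbb Gg-P_0(\sigma g)|\le\varepsilon\|g\|_v$. Choose a score $\eta+S_0b$ within $L^2(P_0)$-distance $\varepsilon$ of the projection of $\sigma$ onto the tangent space. For $g\in\mathcal H$, the function $g-P_0g$ is itself a score. Hence
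$$|\mathbb Gg-P_0\{(\eta+S_0b)g\}|\le3\varepsilon\|g\|_v,\qquad g\in\mathcal H.\tag{9}$$

Put $\tilde\nu_n=(1+\eta/\sqrt n)\nu_0$ and $\tilde f_n=f_0+b/\sqrt n$. For any $\nu$ and $\nu'$, the measure $\nu'-\nu$ has a bounded density with respect to each interior point of the segment between them. So (1) and the mean value theorem give
$$\Psi(\nu_n,f_n)-\Psi(\tilde\nu_n,f_n)=(\nu_n-\tilde\nu_n)E_{f_n}D^*(\bar\nu,f_n)$$
for an intermediate $\bar\nu$. The integrand is a function of $w$, and its variation norm is bounded by (B) and Lemma 1(a). By (9),
$$\limsup_n\sqrt n\,|\Psi(\nu_n,f_n)-\Psi(\tilde\nu_n,f_n)|\le C\varepsilon .$$

Next, by (2), there is an intermediate $\bar f$ such that, with $\bar D=D^*(\tilde\nu_n,\bar f)$,
$$\Psi(\tilde\nu_n,f_n)-\Psi(\tilde\nu_n,\tilde f_n)=I_{\tilde\nu_n,\bar f}(\bar D,f_n-\tilde f_n)=I_0(\bar D,f_n-\tilde f_n)+o(n^{-1/2}).$$
In the last step, replacing $\tilde\nu_n$ by $\nu_0$ costs $O(n^{-1/2}\|f_n-\tilde f_n\|)$, and replacing $\bar f$ by $f_0$ costs $O(\rho_n^2+1/n)$ by Lemma 1(c). By (B), we can apply (8) to $\bar D$ and (9) to $S_0\bar D\in\mathcal H$. This gives
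$$\limsup_n\sqrt n\,|\Psi(\tilde\nu_n,f_n)-\Psi(\tilde\nu_n,\tilde f_n)|\le C\varepsilon .$$

Finally, (1) at $P_0$ gives
$$\sqrt n\{\Psi(\tilde\nu_n,\tilde f_n)-\Psi(P_0)\}\to P_0\{D^*(P_0)(\eta+S_0b)\},$$
and by (9) this limit is within $C\varepsilon$ of $\mathbb GD^*(P_0)$. Adding the three differences and letting $\varepsilon\to0$ completes the proof. □

Step 3, with both $f_n$ and $\tilde f_n$ replaced by $f_0$, also proves
$$\Psi(\nu_n,f_0)-\Psi(P_0)=(\nu_n-\nu_0)E_0D^*(P_0)+o_P(n^{-1/2}).\tag{10}$$

Independence was used only in the opening reduction. The expansion in Theorem 3 therefore holds for dependent observations whenever $\sqrt n(P_n-P_0)$ converges weakly in $\ell^\infty(\mathcal V_1)$ to a tight process with $L^2(P_0)$-continuous paths.

## 5 Efficiency of the TMLE

A TMLE may start from any estimator in the library of a super-learner, so it does need a remainder bound. Theorem 1 supplies one.

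We use the following known inequality, where $g$ ranges over functions of $w$ in $\mathcal V_1$ with $\|g\|_{P_0}\le\delta$:
$$E\sup_g|\sqrt n(\nu_n-\nu_0)g|\le C(\delta^\alpha+\delta^{2\alpha-2}n^{-1/2}).\tag{11}$$
It always holds with $\alpha=1/(d+1)$ (van der Vaart and Wellner, 2011; vdL, Section 2 and Lemma 9). If $W$ has a bounded Lebesgue density, it holds for every $\alpha\in(0,1/2)$ (Bibaut and van der Laan, 2019, Proposition 2; van der Vaart and Wellner, 1996, Lemma 3.4.2).

**Theorem 4** *Assume (B) and (S$_m$). Let (11) hold with exponent $\alpha$, and let*
$$\frac14<\kappa\le\frac1{4-2\alpha},\qquad m>\frac1{4\kappa-1}.$$
*Let $P_n^*=P_{\nu_n,f_n^*}$ be any estimator with $f_n^*\in\mathcal H$ such that*
$$\|f_n^*\|_v=O_P(1),\qquad d_0(f_n^*,f_0)=O_P(n^{-2\kappa}),\qquad\|D^*(P_n^*)-D^*(P_0)\|_{P_0}=o_P(1).$$
*Then $R_2(P_n^*,P_0)=o_P(n^{-1/2})$. If also $P_nD^*(P_n^*)=o_P(n^{-1/2})$, then $\Psi(P_n^*)$ is asymptotically efficient.*

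**Proof:** We have the identity
$$R_2(P_n^*,P_0)=R_2(P_n^*,P_{\nu_n,f_0})+\big\{\Psi(\nu_n,f_0)-\Psi(P_0)-(\nu_n-\nu_0)E_0D^*(P_n^*)\big\}.$$
The term in braces is $o_P(n^{-1/2})$ by (10) and asymptotic equicontinuity.

Let $g_n=E_0[\{S_0(f_n^*-f_0)\}^2]$. Theorem 1 is uniform in $\nu$, so together with Lemma 1(b) it shows that the first term is $O_P((\nu_ng_n)^{m/(m+1)})$. By Lemma 1, $\|g_n\|_v=O_P(1)$ and $\nu_0g_n=O_P(n^{-2\kappa})$, so that $\|g_n\|_{P_0}=O_P(n^{-\kappa})$. Since $\kappa(4-2\alpha)\le1$, (11) gives $\nu_ng_n=O_P(n^{-2\kappa})$. The condition on $m$ is equivalent to $2\kappa m/(m+1)>1/2$, which proves the first statement.

The second statement follows from (B), asymptotic equicontinuity and
$$\Psi(P_n^*)-\Psi(P_0)=(P_n-P_0)D^*(P_n^*)-P_nD^*(P_n^*)+R_2(P_n^*,P_0).\qquad\square$$

At the rate $\kappa=1/4+1/(8d+8)$ of Super Learner I in vdL, any $m>2d+2$ suffices. If $W$ has a bounded density and the rate is $n^{-1/3}$ up to logarithms, as in Bibaut and van der Laan (2019), then $m=4$ suffices in every dimension. The remainder bound also holds with $\nu_n$ computed on a training sample of size proportional to $n$, which gives the remainder condition of the cross-validated TMLE.

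**The threshold on $m$ is sharp:** Take the parameter of Theorem 2, and start the TMLE at $f_j$ when $n=n_j=\lfloor\beta_j^{-1/\kappa}\rfloor$. Along the least favorable submodel $f_j+\epsilon e_1$, the fitted density is
$$(1+\beta_je_{k_j})\{1+(P_ne_1)e_1\}.$$
It solves the efficient influence curve equation exactly and meets the three displayed conditions of Theorem 4. The error of the TMLE is $P_ne_1+2\gamma_j$. If $m<1/(4\kappa-1)$, then $\sqrt{n_j}\,\gamma_j\to\infty$, so this TMLE is not $\sqrt n$-consistent. The MLE of Theorem 3 remains efficient for the same parameter.

## 6 A finite variation norm is not enough

The Key Smoothness Assumption of vdL asks only that $\|D^*(P)\|_v$ be finite at each $P$. We show that this cannot replace (B), whichever estimator is used. The proof combines a multiscale prior, as in Ritov and Bickel (1990), with the chi-square bound for random signs (Ingster and Suslina, 2003).

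**Theorem 5** *In the univariate model there is a pathwise differentiable $\Psi$ with the following properties.*

*(a) It satisfies (S$_m$) for every $m$.*

*(b) Every $D^*(P)$ is a step function with finitely many jumps. The map $P\mapsto D^*(P)$ is bounded, and continuous from total variation distance to the supremum norm.*

*(c) For every sequence of estimators $\psi_n$ there is an $f_0\in\mathcal V_1$ under which $\sqrt n\{\psi_n-\Psi(P_0)\}$ is not bounded in probability.*

**Proof:** Let $N_j=2^{8j}$. Let $k_j\ge N_j$ be increasing powers of two, to be chosen below, and put $\beta_j=2^{-j-4}/k_j$. Divide $[0,1]$ into $N_j$ equal intervals $A_{ji}$, and let $e_{ji}=e_{k_j}1_{A_{ji}}$. The functions $1$, $e_1$ and all the $e_{ji}$ are mutually orthogonal under $\mu$. Define
$$x_{ji}(P)=\frac{N_j}{\beta_j}Pe_{ji},\qquad U_j=\sum_{l<j}\sum_i\sin^2(\pi x_{li}),\qquad V_j=\frac1{N_j}\sum_i\sin^2(\pi x_{ji}/2).$$
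Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ near $0$, and equal to $0$ on $[1,\infty)$. Put
$$\Psi(P)=Pe_1+\sum_jT_j(P),\qquad T_j=2^{-j}\beta_j\,\chi(jU_j)\,V_j .$$

*Choice of $k_j$, and (a).* Before centering, the gradient of $T_j$ is
$$2^{-j}\frac\pi2\chi(jU_j)\sum_i\sin(\pi x_{ji})e_{ji}+2^{-j}\beta_j\,j\chi'(jU_j)V_j\sum_{l<j}\sum_i\pi\sin(2\pi x_{li})\frac{N_l}{\beta_l}e_{li}.\tag{12}$$
The first term has supremum norm at most $2^{1-j}$. The second is at most $\beta_j$ times a constant determined by $j$ and $k_1,\ldots,k_{j-1}$.

By (6), $x_{ji}$ is a linear functional of the density whose norm on $\mathcal V$ is at most $2^{j+4}N_j$. Hence the $m$-th derivative of $T_j$ in the variation norm is at most $\beta_jC_{j,m}$, where $C_{j,m}$ does not depend on the frequencies.

Choose $k_j$ successively so large that the second term of (12) is at most $2^{-j}$, and $\beta_jC_{j,m}\le2^{-j}$ for all $m\le j$. Then the series of derivatives of each order converges uniformly, which proves (a).

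*Proof of (b).* The series of gradients converges in supremum norm, uniformly in $P$. So $\Psi$ is continuously Fréchet differentiable in the total variation norm of measures, with a bounded gradient. In particular, it is pathwise differentiable.

If all the $x_{ji}(P)$ are integers, then (12) vanishes for every $j$. Otherwise $jU_j(P)\to\infty$, and (12) vanishes for all large $j$. In both cases $D^*(P)$ is a finite sum of step functions.

*Proof of (c).* Let the $\xi_j$ be uniform on $\{0,1\}$ and the $\sigma_{ji}$ uniform on $\{-1,1\}$, all independent. Consider the random density
$$q=1+\sum_j\beta_j\xi_j\sum_i\sigma_{ji}e_{ji}.$$
We have $\|q-1\|_v\le\sum_j4k_j\beta_j=1/4$. Thus $q\ge3/4$ and $\log q\in\mathcal V_1$. For this density $x_{ji}=\xi_j\sigma_{ji}$, so that $\Psi=\sum_j2^{-j}\beta_j\xi_j$.

Fix $j$, let $n=n_j=\lfloor\sqrt{N_j}/(2\beta_j^2)\rfloor$, and condition on all levels other than $j$. Let $q^0$ be the density when $\xi_j=0$, and put $c_i=\int_{A_{ji}}d\mu/q^0\le4/(3N_j)$. One plus the chi-square divergence of the law of the sample given $\xi_j=1$ from its law given $\xi_j=0$ equals
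$$E\Big(1+\beta_j^2\sum_ic_i\sigma_{ji}\sigma_{ji}'\Big)^n\le\exp\Big(\frac{n^2\beta_j^4}2\sum_ic_i^2\Big)\le e^{2/9}<\frac54,$$
where $\sigma'$ is an independent copy of $\sigma$. The two laws are therefore within total variation distance $1/4$, while the two values of $\Psi$ differ by $2^{-j}\beta_j$. Consequently, the prior average of
$$P_q\big(|\psi_{n_j}-\Psi(P_q)|\ge2^{-j-1}\beta_j\big)$$
is at least $3/8$ for every $j$. But $\sqrt{n_j}\,2^{-j}\beta_j\sim2^j/\sqrt2\to\infty$. If $\psi_n$ were $\sqrt n$-consistent at every $q$, these averages would tend to zero by dominated convergence. This contradiction proves (c). □

At every density in the prior, $D^*=e_1$. So it is not enough to bound the variation norm of the gradient at the candidates for $P_0$. The bound is also needed at the distributions between them.

## 7 Example: Treatment effects

Let $O=(W,A,Y)$ with $A$ and $Y$ binary. Treat $(A,Y)$ as the outcome, let $\mu$ be uniform on $\{0,1\}^2$, and take $\mathcal H=\mathcal V$. Let $\bar Q(a,w)=E(Y\mid A=a,W=w)$, let $g(a\mid w)$ be the treatment mechanism, and put $\tau=\bar Q(1,\cdot)-\bar Q(0,\cdot)$. The parameter $\psi_z(P)=E\{\tau(W)1(W\ge z)\}$ has canonical gradient
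$$D_z^*(P)=1(W\ge z)\Big\{\frac{2A-1}{g(A\mid W)}(Y-\bar Q(A,W))+\tau(W)\Big\}-\psi_z(P).$$
By Appendix A, these gradients satisfy (B) uniformly in $z$. The case $z=0$ is the average causal effect studied in vdL.

For a continuously differentiable $\phi$, consider the summary of subgroup effects
$$\Psi(P)=\int\phi(\psi_z(P))\,dz .$$
Its gradient is $\int\phi'(\psi_z)D_z^*\,dz$, so (B) holds. If $\phi$ is smooth, then (S$_m$) holds for every $m$, since $\bar Q$ is a logistic function of differences of $f$. Theorem 4 then applies without any calculation of the remainder.

If $\phi(x)=|x|^p$ with $1<p<2$, and the treatment has no effect on an upper orthant of positive volume and probability, the remainder can be as large as $d_0^{p/2}$. For $p$ close to $1$, the nuisance rates quoted above do not make it negligible. Theorem 3 nevertheless applies for every $p>1$, with the same fit $f_n$.

## 8 Discussion

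The variation norm of the canonical gradient is usually regarded as a device for checking a Donsker condition, which cross-validation makes unnecessary. Our results give it a second role. When it is bounded on balls, smoothness of the parameter in the variation norm forces a remainder of nearly second order, and an efficient substitution estimator exists even without that smoothness. When it is only finite, $\sqrt n$-consistent estimation can be impossible. The remainder condition therefore cannot be removed from the theorems of vdL in their full generality.

Our models are less general than those of vdL, who allows arbitrary loss functions. The proof of Theorem 1 uses the model only through the bound (3), the smoothness of $R$ and the quadratic behavior of $d_0$, so it applies to other parameterizations with these properties. Theorem 3 concerns the minimizer over the whole variation norm ball. We make no claim about implementations that restrict the basis functions further.

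## Appendix

## A Proof of Lemma 1

**Part (a):** The product $1(x\ge z)1(x\ge z')$ equals $1(x\ge z\vee z')$. The representation of $\mathcal V$ by signed measures therefore gives $\|ab\|_v\le\|a\|_v\|b\|_v$, and hence $\|e^f\|_v\le e^M$. The same representation shows that integrating out $y$ against $\mu$ does not increase the norm. So $Z=\int e^fd\mu$ satisfies $\|Z\|_v\le e^M$ and $e^{-M}\le Z\le e^M$.

It remains to bound the norms of $1/Z$ and $\log Z$. We show that if a smooth $\phi$ and its first $d$ derivatives are bounded by $K$ on an interval containing the range of $Z\in\mathcal V$, then
$$\|\phi(Z)\|_v\le Ke^{\|Z\|_v}.$$
We use Faà di Bruno's formula, as do Basu and Owen (2016). The variation norm is the supremum of its discrete versions over finite product grids. Fix such a grid and replace $Z$ by its piecewise multilinear interpolant. The interpolant has the form $\sum_zc_z\prod_l\theta_{z,l}(x_l)$, where $\sum|c_z|\le\|Z\|_v$ and each $\theta_{z,l}$ is nondecreasing with values in $[0,1]$.

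Let $\bar Z$ be the same sum with coefficients $|c_z|$. For a nonempty set $s$ of coordinates, the mixed derivatives satisfy $|\partial_sZ|\le\partial_s\bar Z$ in every cell. Summing over the partitions $\pi$ of $s$,
$$|\partial_s\phi(Z)|\le K\sum_\pi\prod_{c\in\pi}\partial_c\bar Z\le K\,\partial_se^{\bar Z}.$$
Integrate over the faces through the origin and add the value at the origin. This bounds the discrete variation norm by $Ke^{\bar Z(1,\ldots,1)}$, which proves the claim and part (a).

**Parts (b) and (c):** Every $q_f$ with $f\in\mathcal H_M$ takes values in $[e^{-2M},e^{2M}]$. A conditional variance is the minimum of $E_f(b-c)^2$ over $c$, so the seminorms $\|\cdot\|_f$ are uniformly equivalent. Along $f_s=f+sh$ we have
$$\frac d{ds}L(f_s)=-S_{f_s}h,\qquad\frac d{ds}E_{f_s}a=E_{f_s}(S_{f_s}a\,S_{f_s}h),$$
$$\frac d{ds}I_{f_s}(a,b)=P_{f_s}(S_{f_s}a\,S_{f_s}b\,S_{f_s}h).$$
Integrating these identities and applying the Cauchy–Schwarz inequality gives the last two bounds in (b) and the first bound in (c). The identities also give
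$$P\{L(f')-L(f)\}=\int_0^1(1-s)\|h\|_{f_s}^2\,ds,\qquad PS_{f'}a=-\int_0^1I_{f_s}(a,h)\,ds,$$
from which the two remaining bounds follow. □
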